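# The Query Cost of Aligning Frozen LLMs with an Exact Value Function: A Draft-then-Repair Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen language model can be aligned at test time by consulting a value function. Existing guarantees for general models either query it at each of the $H$ positions or, like Best-of-$N$, pay exponentially in the KL divergence $K$ of the aligned model from the base model. We determine how many queries are needed. We assume an exact value function that returns one number per query, and access to the base model's next-token distributions, each supported on at most $A$ tokens.

Our algorithm, Draft-then-Repair (DTR), samples **exactly** from the optimal KL-regularized policy. For $1\le K\le H$, it makes $O(\sqrt{AHK}+AK)$ value queries in expectation, and it uses $(1+o(1))H$ base-model calls when $K=o(H)$. For a binary reward with success probability $e^{-K}$, a variant finds a successful response with $\tilde O((AH)^{1/3}K^{2/3}+AK)$ expected queries.

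Both bounds are optimal in the worst case. The first is tight up to a constant for $4\log H\le K\le H/A$. The second is tight up to logarithmic factors for $A\le H$ and $4\log H\le K\le H/2$.

## 1 Introduction

Test-time alignment leaves the weights of a language model untouched and steers generation with an external value function [1, 2, 3]. Zhang et al. [1] measure its cost by the number $C_{\rm token}$ of generated tokens and the number $C_{\rm query}$ of value or reward queries. Their method, Iterative Reweight-then-Optimize (IRO), scores candidates once per chunk of $L$ tokens. With ideal values, uniform sampling and a unique optimal response, they show that it is exponentially cheaper than Best-of-$N$ (BoN).

For general models and rewards, the known guarantees sit at two extremes, even with exact values [4]. Scoring only complete responses costs the sequence-level coverage coefficient, which is at least $e^K$. Scoring after every token costs at least $H$ queries.

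A fixed chunk length does little better. Suppose the base model emits uniform bits, and the reward requires the first $\lceil\log_2H\rceil$ bits to match a secret. A search that selects among sampled chunks needs about $\min(2^L,H)$ candidates for its first chunk and scores at least $H/L$ chunks. For every $L$, this is $\Omega(H/\log H)$ queries.

**Research Question, Proposed Work and Contributions.** We study the following question.

> For an arbitrary frozen model and reward, how often must an exact value function be consulted to obtain an aligned response?

We propose Draft-then-Repair (DTR). It drafts a long chunk and tests it with one query. If the test fails, it bisects the chunk, edits the draft, and tests again. Bisection need not find the first place where the draft went wrong, because values can fall and recover between queries. The output is nevertheless exact, since every edit preserves a suitable measure. The same property bounds the number of edits.

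DTR compares with earlier approaches as follows.

**(1)** Relative to BoN, the dependence on $K$ drops from exponential to at most linear.

**(2)** Relative to token-level guidance, the query count becomes $o(H)$ whenever $AK=o(H)$, with the same output distribution.

**(3)** Relative to the chunk-level analysis in [1], no assumption is made about where the decisive tokens lie.

Our contributions assume exact values and access to next-token probabilities.

**(1)** We give an exact sampler for the aligned policy with $O(\sqrt{AHK}+AK)$ expected queries, for $1\le K\le H$ (Theorem 1).

**(2)** For binary rewards, we show that finding a successful response is cheaper than sampling one. The exponent of $H$ drops from $1/2$ to $1/3$ (Theorem 2).

**(3)** We prove matching lower bounds against all adaptive algorithms, in the parameter ranges given in the abstract (Theorem 3).

We also show that inverse-polynomial precision suffices for approximate sampling, whereas constant relative error forces $\Omega(H)$ queries (Proposition 1). Appendix A discusses related work and the origins of our tools.

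## 2 Preliminaries and Problem Formulation

### 2.1 Notations and Preliminaries

**Token-level Model.** Fix a prompt. The base policy $\pi$ generates a response $y=(y_1,\dots,y_H)$. We write $\pi(s)$ for the probability of a prefix $s$, and consider only prefixes with $\pi(s)>0$. Logarithms are natural unless marked otherwise.

**Aligned Policy and Value Function.** Given a weight $w(y)\ge0$ with positive mean, define
$$
V(s)=\mathbb E_\pi[w(y)\mid s],\qquad \pi^*(y)=\frac{\pi(y)w(y)}{V(\varnothing)}.
$$
Then $\pi^*(s)=\pi(s)V(s)/V(\varnothing)$, and $V_h:=V(y_{1:h})$ is a martingale under $\pi$. Two choices of weight matter.

- If $w=e^{r/\beta}$, then $\pi^*$ maximizes $\mathbb E[r]-\beta D_{\rm KL}(\cdot\,\|\,\pi)$. With $\pi_\lambda\propto\pi e^{\lambda r}$, we have $\log V(s)=\int_0^{1/\beta}\mathbb E_{\pi_\lambda}[r\mid s]\,d\lambda$. This is the continuous analogue of IRO's weighted sum of value functions.
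- If $w=r\in\{0,1\}$, then $V(s)$ is the base model's success probability from $s$, which is the target of IRO's first regression. Here $D_{\rm KL}(\pi^*\|\pi)=\log(1/V(\varnothing))$, and BoN needs about $1/V(\varnothing)$ responses.

Throughout, $K$ is an upper bound on $D_{\rm KL}(\pi^*\|\pi)$.

**Costs.** A query returns $V(s)$ for one chosen prefix, and $C_{\rm query}$ counts queries. A base-model call returns $\pi(\cdot\mid s)$, and $C_{\rm token}$ counts these calls. When convenient, we extend responses beyond position $H$ by deterministic blanks. Blanks are free and leave $V$ unchanged.

### 2.2 Alignment via Moving Mass from Deficit to Surplus

Rescale so that $V(\varnothing)=1$. Attach a *level* $u>0$ to each prefix. On pairs $(y,u)$ with $y$ of a given length, let $\mu$ be the measure $\pi(y)\,du$. If $(y,u)$ has law $\mu$ restricted to $\{u<V(y)\}$, then $y$ has law $\pi^*$.

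For an interval of positions $I=(i,j]$, define the *deficit* and the *surplus*, both sets of pairs of length $j$:
$$
D_I=\{(y,u):V_j\le u<V_i\},\qquad S_I=\{(y,u):V_i\le u<V_j\}.
$$
By the martingale property, they have the same mass
$$
\tau_I=\mathbb E_\pi(V_i-V_j)_+.
$$
Extending a correct pair of length $i$ with the base model gives $\mu$ restricted to $\{u<V_i\}$. To obtain a correct pair of length $j$, it remains to move the mass of $D_I$ onto $S_I$.

## 3 The Proposed Algorithm

**Drafting and Repairing.** Let the chunk length $L$ be a power of two.

> **Algorithm 1: DTR**
>
> 1. Query $V(\varnothing)$. Set $y=\varnothing$ and draw $u$ uniformly from $(0,V(\varnothing))$.
> 2. For each of the $\lceil H/L\rceil$ chunks $I$, extend $y$ by $L$ base tokens and query $V(y)$. If $u\ge V(y)$, set $(y,u)\leftarrow\mathrm{Repair}(I,y,u)$.
> 3. Return $y$.

> **Algorithm 2: Repair$(I,y,u)$**, for $I=(i,j]$ and $(y,u)\in D_I$
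>
> 1. If $j=i+1$, return $\mathrm{Exchange}(y,u)$. Otherwise let $m=(i+j)/2$.
> 2. Query $V_m$.
> 3. If $u\ge V_m$, set $(y_{1:m},u)\leftarrow\mathrm{Repair}((i,m],y_{1:m},u)$ and redraw $y_{m+1:j}$ from the base model. Otherwise set $(y,u)\leftarrow\mathrm{Repair}((m,j],y,u)$.
> 4. Query $V_j$. If $V_i\le u<V_j$, return $(y,u)$. Otherwise go to step 2.

Both endpoint values are already known when Repair is called, and it never changes $y_{1:i}$.

**Exchanging a Single Token.** The input is $(sa,u)$ with $V(sa)\le u<V(s)$. Split each token $a'$ into $\lceil A\pi(a'\mid s)\rceil$ *atoms* of equal probability. There are at most $2A$ atoms. Atom $k$ has a token $a_k$, a probability $\omega_k\le1/A$, and a signed mass
$$
d_k=\omega_k\big(V(sa_k)-V(s)\big),\qquad\text{where }\ \sum_kd_k=0.
$$
Exchange arranges the atoms in a uniformly random cyclic order. It starts at a uniformly random atom $k$ of the token $a$ and sets $b=\omega_k(u-V(sa))$. It then visits the following atoms $k'$ in turn, using one query to learn each $d_{k'}$.

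- If $d_{k'}>b$, it returns $(sa_{k'},\,V(s)+b/\omega_{k'})$.
- Otherwise it replaces $b$ by $b-d_{k'}$ and continues.

**Searching for a Successful Response.** For binary rewards, we first try plain resampling and use Repair only if that fails. Let $N\ge 9$ be an integer and put $g=2(\log N)/N\le 1/2$.

> **Algorithm 3: DTR-Search**
>
> Start from $s=\varnothing$ and query its value. Repeat the following phase until $s$ is complete. Within a phase, rescale values so that $V(s)=1$.
>
> 1. For $k=1,\dots,2N$, extend $s$ by $L$ fresh base tokens to get $y$, and query $V(y)$. If $V(y)\ge t_k:=1-g+(k-1)/N$, set $s\leftarrow y$ and end the phase.
> 2. Draw up to $N$ independent pairs $(y,u)$, with $y$ as above and $u$ uniform on $(0,1)$, until $u\ge V(y)$. If there is no such pair, end the phase.
> 3. Run Repair on that pair for at most $N$ queries. As soon as a queried prefix has value at least $2$, make it the new $s$ and end the phase.

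**Remark 3.1.** Repair does nothing to a pair whose level lies below both endpoint values, even if the value dips below that level in between. Token-level rejection would edit such a pair. DTR compensates by editing some other pairs more than once.

## 4 Theoretical Analysis

We first bound the cost of the two algorithms, and then show that no algorithm does substantially better.

### 4.1 Performance Analysis of DTR

**Assumption 1 (Base-model access).** Each base-model call returns $\pi(\cdot\mid s)$, whose support has size at most $A$, where $A\ge2$.

**Assumption 2 (Exact values).** Each query returns $V(s)$ exactly.

Under top-$k$ sampling one can take $A=k$. We assume no lower bound on token probabilities and no upper bound on one-step likelihood ratios.

**Theorem 1 (Exact sampling).** *Under Assumptions 1 and 2, for every power of two $L\le H$, Algorithm 1 terminates almost surely and its output has law exactly $\pi^*$. Moreover,*
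$$
\mathbb E\,C_{\rm query}\le1+\lceil H/L\rceil+40\sqrt{AHK}+16AK,\qquad
\mathbb E\,C_{\rm token}\le H+3\sqrt{HKL}.
$$

For $1\le K\le H$, let $L$ be the largest power of two not exceeding $\sqrt{H/K}$. This gives $O(\sqrt{AHK}+AK)$ queries and at most $H+3H^{3/4}K^{1/4}$ base-model calls. A poor choice of $L$ affects only the cost.

**Theorem 2 (Search).** *Under Assumptions 1 and 2, let the reward be binary, with success probability at least $e^{-K}$ for some $K\ge1$. For suitable $L$ and $N$, Algorithm 3 almost surely returns a successful response, and*
$$
\mathbb E\,C_{\rm query}=O\Big(\big((AH)^{1/3}K^{2/3}+AK\big)\log(AH)\Big).
$$

### 4.2 Cost Analysis Compared with Arbitrary Algorithms

The next bounds concern the worst-case expected number of queries. They hold for a known, uniform base model, with no limit on tokens or computation.

**Theorem 3 (Lower bounds).** *Let $H$ be sufficiently large, $2\le A\le H$ and $4\log H\le K\le H/2$. Suppose Assumptions 1 and 2 hold.*

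*(a) Suppose also that $K\le H/A$. Any algorithm that samples within total variation $1/4$ of $\pi^*$ on every instance with $\max_y\pi^*(y)/\pi(y)\le e^K$ needs $\Omega(\sqrt{AHK})$ queries.*

*(b) Any algorithm that finds a successful response with probability at least $3/4$ on every binary instance with success probability at least $e^{-K}$ needs*
$$
\Omega\!\left(\frac{(AH)^{1/3}K^{2/3}}{\log H}+\frac{AK}{\log A}\right)
$$
*queries.*

In the range of (a), $AK\le\sqrt{AHK}$, so Theorem 1 is tight up to a constant. For larger $K$ it is tight up to a factor $O(\log A)$, because (b) also applies to samplers.

The case $A=2$ has a consequence for the classical reduction from sampling to counting [12], which calls the counting oracle once per bit.

**Corollary 1.** *Let $4\log H\le K\le H/2$. Suppose a set $\mathcal X\subseteq\{0,1\}^H$ has density at least $e^{-K}$, and an oracle counts its elements with a given prefix. In the worst case, uniform sampling from $\mathcal X$ takes $\Theta(\sqrt{HK})$ expected calls, and finding an element takes $\tilde\Theta(H^{1/3}K^{2/3})$.*

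This follows from Theorems 1–3 once the instance in Theorem 3(a) is made binary, which we do in Appendix D.2.

**Proposition 1 (Inexact values).** *Under Assumption 1, suppose queries return a fixed function $\hat V$ with $|\hat V-V|\le\eta V$, where $\eta\le1/2$.*

*(a) A modification of Algorithm 1 has total variation error at most $4\eta(H+1)$ and makes $O(H/L+\sqrt{AHK}+AK+\eta AH)$ expected queries.*

*(b) If $\eta H$ exceeds an absolute constant, sampling within total variation $1/4$ needs $\Omega(\eta H)$ queries in the worst case. This holds even when $A=2$ and $\pi^*\le H^2\pi$.*

**Remark 4.1.** As in [1], we charge for each scored prefix. This fits value functions that need a separate call per prefix, such as judges, encoders and counting routines. If one query returns $V(sa)$ for all $a$, then Exchange costs one query, and the proof of Theorem 1 gives $O(H/L+\sqrt{HK})$ queries for any vocabulary. Our lower bounds do not apply when one query returns the values of all prefixes of its input.

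## 5 Conclusion

With exact values and a fixed vocabulary, in the stated ranges, sampling the aligned policy costs $\Theta(\sqrt{HK})$ queries. Finding a successful response costs $\tilde\Theta(H^{1/3}K^{2/3})$. Both rates are attained by repairing drafts at all chunk lengths. We have not addressed the cost of training the value function or evaluated DTR experimentally. The optimal cost at intermediate value errors remains open.

## Appendix A: Related Work

### A.1 Test-time Alignment

Value-guided decoding goes back at least to [2, 3]. We take our cost measures from [1], whose idealized comparison uses the optimal value function rather than our $V$. Backtracking [4] and sequential Monte Carlo [5, 6] tolerate larger value errors than DTR, but evaluate the guide at every step. Azarmehr et al. [7] optimize generator calls. Skipping value evaluations [8] and bisecting to locate a faulty step [9] have been used as heuristics. We know of no earlier general guarantee whose query count is sublinear in $H$ and polynomial in $K$.

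### A.2 Speculation and Coupling

Moving rejected mass onto a residual distribution is the basis of speculative decoding [10]. The closest algorithm to ours is autospeculation [11]. It also recurses on dyadic blocks, and it obtains $\tilde O(\sqrt H)$ *parallel rounds* from an any-order oracle, while its total number of oracle calls remains at least linear. DTR keeps editing the rejected pair instead of drawing fresh target samples, which is what reduces the total work.

The quantity $\sqrt{HK}$ appears as a number of disagreements in Marton's coupling [13], interactive compression [14] and computational concentration [15]. Our task is to make such corrections without inspecting most positions.

The level variable comes from slice sampling [16]. The loop in Repair is a Markov-kernel form of the subtraction of bijections behind the involution principle [17]. Exchange matches crossings of a random walk, as in Liggett's extra-head scheme (see [18]).

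## Appendix B: Proof of Theorem 1

Normalize $V(\varnothing)=1$, and write $\mu|_E$ for the restriction of $\mu$ to a set $E$.

### B.1 A Single Token

**Lemma 1.** *Fix a prefix $s$, and give pairs $(sa,u)$ the measure $\pi(a\mid s)\,du$. Exchange maps this measure on the deficit to the same measure on the surplus. For any decomposition $V(sa)-V(s)=f_a+f'_a$, its expected number of queries, integrated over the deficit, is at most*
$$
16\sqrt{A\,\mathbb E_af_a^2}+4A\,\mathbb E_a|f'_a|,\qquad a\sim\pi(\cdot\mid s).
$$

*Proof.* Generate the order from independent uniform positions $U_k\in[0,1]$. Since $\sum_kd_k=0$, the walk
$$
Z(t)=\sum_kd_k\mathbf 1[U_k\le t]=\sum_kd_k\big(\mathbf 1[U_k\le t]-t\big)
$$
closes up into a cycle.

After the starting atom is chosen, the input measure is Lebesgue measure on pairs $(k,b)$ with $d_k<0$ and $0\le b<|d_k|$. Such a pair specifies a down-crossing of the height $z=Z(U_k)+b$. Exchange stops at the next up-crossing of $z$.

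Down-crossings and up-crossings of a height alternate around the cycle. Hence this map is a measure-preserving bijection onto the pairs $(k',b)$ with $0\le b<d_{k'}$. Substituting $u=V(s)+b/\omega_{k'}$ and summing over the atoms of each token proves the first claim.

For a fixed height, the scanned arcs are disjoint and contain at most $2A$ atoms in total. The integrated cost is therefore at most
$$
2A\,\mathbb E(\max Z-\min Z)\le4A\,\mathbb E\sup_t|Z(t)|.
$$

For a vector $e$, put $Z_e(t)=\sum_ke_k(\mathbf 1[U_k\le t]-t)$. Clearly $\sup|Z_e|\le\|e\|_1$. Also, $Z_e(t)/(1-t)$ is a martingale with second moment $\|e\|_2^2$ at $t=1/2$. Doob's inequality and the symmetry $t\leftrightarrow1-t$ give $\mathbb E\sup|Z_e|\le4\|e\|_2$.

Apply the $\ell_1$ bound to $e_k=\omega_kf'_{a_k}$ and the $\ell_2$ bound to $e_k=\omega_kf_{a_k}$. For the latter vector, $\|e\|_2^2\le\mathbb E_af_a^2/A$, because $\omega_k\le1/A$. ∎

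### B.2 A Whole Chunk

Suppose a procedure starts from a finite input measure. The *intensity* of its calls on an interval $J$ is the following measure: to a set, it assigns the expected number of calls to $\mathrm{Repair}(J,\cdot)$ with input in that set, integrated over starting points.

**Lemma 2.** *Start $\mathrm{Repair}(I,\cdot)$ from $\mu|_{D_I}$. It terminates almost surely, and its output measure is $\mu|_{S_I}$. For every dyadic subinterval $J$ of $I$, the calls on $J$ have intensity at most $\mu|_{D_J}$.*

*Proof.* We use induction on $|I|$, with Lemma 1 as the base case. Classify pairs of length $j$ by the three bits
$$
\big(\mathbf 1[u<V_i],\ \mathbf 1[u<V_m],\ \mathbf 1[u<V_j]\big).
$$
Then $D_I=\{100,110\}$ and $S_I=\{001,011\}$. Put $W=\{101,010\}$.

By induction, repairing the left half and redrawing the right half maps $\mu|_{\{100,101\}}$ to $\mu|_{\{010,011\}}$. Repairing the right half maps $\mu|_{\{110,010\}}$ to $\mu|_{\{101,001\}}$. So one pass through the loop is a Markov kernel $T$ with
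$$
(\mu|_{D_I\cup W})\,T=\mu|_{S_I\cup W}.\tag{1}
$$
The loop continues exactly when the new pair lies in $W$.

Let $\nu_0=\mu|_{D_I}$ and $\nu_{k+1}=(\nu_kT)|_W$. Thus $\nu_k$ is the measure of pairs entering pass $k+1$. We claim that for all $n$,
$$
\sum_{k\le n}\nu_k\le\mu|_{D_I\cup W}.\tag{2}
$$
This holds for $n=0$. If it holds for $n$, then (1) gives
$$
\sum_{k\le n+1}\nu_k=\mu|_{D_I}+\Big(\sum_{k\le n}\nu_kT\Big)\Big|_W\le\mu|_{D_I}+\mu|_W.
$$

The right side of (2) has finite mass, so the loop terminates almost surely. By (1) and (2), the output measure $(\sum_k\nu_kT)|_{S_I}$ is at most $\mu|_{S_I}$. Both have mass $\tau_I$, so they are equal.

Finally, restrict (2) to $\{100,101\}$ and sum out the right half. This bounds the intensity of calls on $(i,m]$ by $\mu|_{D_{(i,m]}}$. Restricting to $\{110,010\}$ does the same for $(m,j]$. The induction hypothesis then covers smaller intervals. ∎

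### B.3 Correctness and Cost

By Section 2.2 and Lemma 2, the pair after each chunk has law $\mu|_{\{u<V(y)\}}$. The output therefore has law $\pi^*$. Moreover, the expected number of calls on any dyadic interval $J$ is at most $\tau_J$.

For $J=(i,j]$, let $K_J$ be the expected KL divergence of $\pi^*(y_J\mid y_{1:i})$ from $\pi(y_J\mid y_{1:i})$, with $y_{1:i}\sim\pi^*$. The corresponding expected total variation distance equals $\tau_J$. Pinsker's and Jensen's inequalities give $\tau_J\le\sqrt{K_J/2}$.

There are at most $2H/2^k$ intervals of length $2^k$. By the chain rule, their values $K_J$ sum to at most $K$. Cauchy–Schwarz gives
$$
\sum_{|J|=2^k}\tau_J\le\sqrt{HK/2^k}.\tag{3}
$$

**Queries outside Exchange.** Algorithm 1 itself makes $1+\lceil H/L\rceil$ queries. Charge the two queries of each pass of Repair to the recursive call made in that pass. By (3), these charges total at most $7\sqrt{HK}$ in expectation.

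**Queries inside Exchange.** Let $K_s=D_{\rm KL}(\pi^*(\cdot\mid s)\,\|\,\pi(\cdot\mid s))$. In Lemma 1, take
$$
f_a=(V(sa)-V(s))\,\mathbf 1[V(sa)\le2V(s)].
$$
The inequality $x\log x-x+1\ge\frac14\min\{(x-1)^2,|x-1|\}$ gives
$$
\mathbb E_af_a^2\le4V(s)^2K_s,\qquad \mathbb E_a|f'_a|\le4V(s)K_s.
$$
Over prefixes of length less than $H$, we have $\sum_s\pi^*(s)=H$ and $\sum_s\pi^*(s)K_s\le K$. By Lemmas 1 and 2, the expected cost is at most
$$
\sum_s\pi^*(s)\big(32\sqrt{AK_s}+16AK_s\big)\le32\sqrt{AHK}+16AK.
$$

**Base-model calls.** The first drafts use $H$ calls. Each recursive call on $J$ is followed by at most $|J|$ redrawn tokens, and each Exchange uses one call. By (3), the expected extra cost is at most
$$
\sqrt{HK}\Big(1+\sum_{2^k<L}2^{k/2}\Big)\le3\sqrt{HKL}.\qquad∎
$$

## Appendix C: Proof of Theorem 2

### C.1 Repairing Until the Value Doubles

Condition on the starting prefix of a phase, whose value is rescaled to $1$. Let $I$ be the next $L$ positions. Let $Y$ be the value at the end of a base continuation, and put $\tau=\mathbb E(1-Y)_+=\mathbb E(Y-1)_+\le1$.

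**Lemma 3.** *Suppose $\tau>0$. Start Repair from $\mu|_{D_I}/\tau$, and stop it if a query returns a value of at least $2$. The expected number of queries is $O\big((\sqrt{AL}+A)\log(4/\tau)\big)$.*

*Proof.* Put $G=\log(4/\tau)$ and $\lambda(x)=\tau+|x-1|$. Define a convex function $\phi$ by $\phi(1)=\phi'(1)=0$, with $\phi''=1/\lambda$ on $[0,4]$ and $\phi''=0$ beyond. Then $|\phi'|\le G$. Since $\mathbb E|V_i-1|\le\mathbb E|Y-1|=2\tau$, we have
$$
\Phi:=\mathbb E\phi(Y)\le2\tau G,\qquad\mathbb E\lambda(V_i)\le3\tau.
$$

Let $\Gamma(x',x)=\phi(x')-\phi(x)-\phi'(x)(x'-x)$. If $0\le x<2$, then $\phi''\ge1/(2\lambda(x))$ at all nonnegative points within distance $\lambda(x)$ of $x$. Together with convexity, this gives
$$
\Gamma(x',x)\ge\tfrac14\min\Big\{\frac{(x'-x)^2}{\lambda(x)},\ |x'-x|\Big\}.
$$
So, according to whether $|x'-x|\le\lambda(x)$, we can write
$$
x'-x=f+f',\qquad f^2\le4\lambda(x)\Gamma(x',x),\qquad|f'|\le4\Gamma(x',x).\tag{4}
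$$
For $J=(i,j]$, the martingale property gives
$$
\Phi_J:=\mathbb E\,\Gamma(V_j,V_i)=\mathbb E\phi(V_j)-\mathbb E\phi(V_i).
$$
Over the intervals of any one length, these numbers sum to $\Phi$.

The left endpoint value is queried before any call is made. Hence the stopped run only makes calls with $V_i<2$. By Lemma 2, (4) and Cauchy–Schwarz, such calls on $J$ have total intensity at most
$$
\mathbb E\big[|V_j-V_i|\,\mathbf 1[V_i<2]\big]\le2\sqrt{3\tau\Phi_J}+4\Phi_J.
$$
Summing over all dyadic $J$ gives $O(\tau\sqrt{GL}+\tau G\log(2L))$. Charging two queries to each call accounts for every query outside Exchange, except possibly the last.

By Lemma 1 and (4), the integrated cost inside Exchange is at most
$$
\sum_{|J|=1}\big(32\sqrt{3A\tau\Phi_J}+16A\Phi_J\big)=O(\tau\sqrt{ALG}+\tau AG).
$$
Dividing by $\tau$ proves the lemma. ∎

### C.2 Progress per Query

Let $L$ be the largest power of two not exceeding $\max\{1,(H^2/(AK^2))^{1/3}\}$. Put
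$$
N=\big\lceil c(\sqrt{AL}+A)\log(AH)\big\rceil.
$$
For a sufficiently large absolute constant $c$, the bound in Lemma 3 is at most $N/4$ whenever $\tau\ge1/N$.

Using unscaled values, define
$$
\Psi=\log V(s)+3g\cdot(\text{number of moves made in step 1}).
$$
Acceptance at trial $k$ of step 1 increases $\Psi$ by at least
$$
\log t_k+3g\ge-2g+\frac{k-1}{3N}+3g\ge\frac{k}{3N}.
$$
Such a phase therefore costs at most $3N\Delta\Psi$ queries, where $\Delta\Psi$ is the increase. A move in step 3 increases $\Psi$ by at least $\log2$. A phase in which step 1 fails costs at most $4N$ queries.

Let $P$ be the probability that step 1 fails. Put $U=\mathbb E(Y-1+g)_+$ and $U'=\mathbb E(Y-2)_+$. Then $U\ge\max\{g,\tau\}$, and
$$
P\le\exp\Big(-\sum_k\Pr[Y\ge t_k]\Big)\le\exp\Big(-N\int_{1-g}^2\Pr[Y\ge t]\,dt\Big)=e^{-N(U-U')}.
$$

**Case 1: $U'\le U/2$.** Here $P\le e^{-Ng/2}=1/N$. Failure contributes at most $4$ expected queries, while $\mathbb E\Delta\Psi\ge1/(6N)$.

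**Case 2: $U'>U/2$.** Here $\tau\ge U'>(\log N)/N$ and $U'/\tau\ge1/2$. Step 2 finds a pair with probability at least $1/2$, and that pair has law $\mu|_{D_I}/\tau$.

By Lemma 2, an uninterrupted Repair would end with $V(y)>u\ge2$ with probability $U'/\tau\ge1/2$. By Lemma 3 and Markov's inequality, the cap of $N$ queries interrupts the stopped run with probability at most $1/4$. Hence $\mathbb E\Delta\Psi\ge P(\log2)/8$, while failure contributes at most $4NP$ expected queries.

In both cases, conditionally on the past, the expected cost of a phase is at most $50N\,\mathbb E\Delta\Psi$.

Each move in step 1 advances $L$ positions, and $V\le1$. So the total increase of $\Psi$ is at most $K+3g\lceil H/L\rceil$, and
$$
\mathbb E\,C_{\rm query}=O\big(NK+\lceil H/L\rceil\log N\big).
$$
Substituting $L$ and $N$ gives the stated bound. In particular, the algorithm terminates almost surely. Its current prefix always has positive value, so the final response has reward $1$. ∎

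## Appendix D: Proof of Theorem 3

If $A$ is odd, replace it by $A-1$. Let the base model be uniform on $\{1,\dots,A\}$. We count the algorithm's output as one additional query.

### D.1 Hidden Leaks

In our construction, a background value fluctuates at every prefix. At a few prefixes, some mass leaks into a hidden *ramp*, along which it repeatedly doubles or vanishes. The fluctuations conceal where the leaks are.

Fix a depth $n$, a probability $\rho$, and a step function $\Delta$ with $0\le\Delta(b)\le b$ at all attained values. Put $\ell=\lceil\log_2n\rceil$. Independently for each prefix $s$ with $|s|<n$, draw the following independent objects:

- a *leak flag* $\xi_s\sim\mathrm{Bernoulli}(\rho)$;
- a uniform ordered pair of distinct *special tokens*;
- a uniform *entry token* and a uniform string of $\ell$ parities.

The edge to the first special token has label $\sigma(s,a)=-1$. The edge to the second has label $+1$ if $\xi_s=0$, and $-1$ if $\xi_s=1$. All other edges, including all those below depth $n$, have label $0$. Along a fixed path, the first $n$ labels are independent, with
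$$
\mathbb E\sigma=-2\rho/A,\qquad\mathbb E\sigma^2=2/A.
$$
Define the background by $B(\varnothing)=1$ and
$$
B(sa)=B(s)+\sigma(s,a)\Delta(B(s)).
$$

Suppose $t$ extends $s$ by $1+j$ tokens, and put $j'=\min(j,\ell)$. Set $R_s(t)=2^{j'}$ if the first of these is the entry token and the next $j'$ have the prescribed parities. Otherwise set $R_s(t)=0$. Define
$$
V(t)=B(t)+\sum_{s}2\,\xi_s\,\Delta(B(s))\,R_s(t),\tag{5}
$$
where $s$ ranges over proper prefixes of $t$ with $|s|<n$.

At a leak, the background loses $2\Delta(B(s))/A$ in mean, and the new ramp term has exactly that mean. Each ramp term is a martingale afterwards. So $V$ is a nonnegative martingale, and it is the value function of $w(y)=V(y)$.

We say that $t$ is *on a ramp* if $\xi_sR_s(t)>0$ for some $s$. Off the ramps, $V=B$.

**Lemma 4.** *An algorithm making $q$ queries to $B$ queries a prefix on a ramp with probability at most $14\rho q/A$. Outside this event, its runs with oracles $B$ and $V$ coincide.*

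*Proof.* Let each query also reveal all labels along its path. Declare a node *opened*, and reveal its leak flag, once both its special tokens or more than $A/2$ of its edges have been seen.

Given the history, the data at different nodes remain independent. At an unopened node, the observed labels are at most twice as likely under $\xi_s=1$ as under $\xi_s=0$. Its conditional leak probability is therefore at most $2\rho$.

The seen edges form a subtree containing the root, and opening a node requires at least two seen edges. So a query can open only the node at which it leaves this subtree. Suppose that node is unopened and has $k$ seen edges.

- If $k<A/2$, opening requires the new edge to be the remaining special token. The probability of opening a leak is at most $2\rho/(A-k)\le4\rho/A$.
- If $k=A/2$, that probability is at most $2\rho$. This case occurs at most $2q/A$ times, since $A/2$ queries must have branched at each such node.

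Thus a leak is ever opened with probability at most $8\rho q/A$.

Until that happens, every ancestor of the next query is a leak with conditional probability at most $2\rho$. Entry tokens and parities are independent of the entire run. So the next query is on a ramp with probability at most
$$
\frac{2\rho}{A}\Big(\sum_{j\ge0}2^{-j}+n2^{-\ell}\Big)\le\frac{6\rho}{A}.
$$
A union bound finishes the proof. ∎

### D.2 Sampling

Take
$$
n=\lfloor H/2\rfloor,\qquad\delta=\tfrac12\sqrt{AK/H},\qquad\rho=\frac{A}{\delta n},\qquad\Delta(b)=\delta b\,\mathbf 1[b\le e^{K/2}].
$$
Since $K\le H/A$, we have $\delta\le1/2$ and $\rho\le6/K\le1$. By (5),
$$
V\le(2+2n^2)e^{K/2}\le\tfrac34H^2e^{K/2}\le\tfrac34e^K,
$$
so every instance is admissible.

Fix a response $y$. If $B(y)\le e^{K/2}$, the background was never frozen along $y$, and $B(y)=\prod_{h\le n}(1+\delta\sigma_h)$. Also $\mathbb EB(y)^2\le(1+2\delta^2/A)^n\le e^{K/4}$. Hence
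$$
\mathbb EB(y)\le(1-2\rho\delta/A)^n+e^{-K/2}e^{K/4}\le e^{-2}+1/H\le1/5.
$$
Off the ramps, $\pi^*(y)=\pi(y)B(y)$. So $\pi^*$ puts mass at least $4/5$ on the ramps, on average over instances.

A sampler with error at most $1/4$ therefore outputs a response on a ramp with probability at least $0.55$. Suppose it makes at most $q$ expected queries on every instance. By Markov's inequality, with probability at least $1/4$ it produces such a response within $4q$ queries. Lemma 4 gives
$$
14\rho(4q+1)/A\ge1/4,
$$
so $q=\Omega(\delta n)=\Omega(\sqrt{AHK})$. This proves (a).

For Corollary 1, use this instance with $A=2$, length $H'=\lfloor H/4\rfloor$ and budget $K'=\min(K,H'/2)$. Read the remaining $H-H'$ bits as a number $x\in[0,1)$, and put $(y,x)$ in $\mathcal X$ when $x<e^{-K'}V(y)$.

To avoid rounding, first round each step $\Delta(b)$ down to a multiple of $2^{-H'}$, and replace $e^{K'}$ by the largest power of two below it. Using $e^{K'/2}/2$ as the freezing threshold keeps $V$ below that power of two. Every threshold for $x$ is then a multiple of $2^{-(H-H')}$, so prefix counts are determined by $V$, and $\mathcal X$ has density at least $e^{-K'}$.

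Rounding the steps down only decreases the bound on second moments. It adds at most $n2^{-H'}$ to the bound on the mean of the unfrozen background. Thus $\mathbb EB(y)\le e^{-2}+o(1)$, and the same argument applies. ∎

### D.3 Search

**Lemma 5.** *Consider a random binary instance with a deterministic success probability. Suppose every algorithm has probability at most $1/2$ of querying a successful response within its first $q_0$ queries. Concatenate $k$ independent copies and multiply their rewards. Then finding a success with probability at least $3/4$ requires at least $(kq_0/2-1)/4$ expected queries.*

*Proof.* Call a stage *solved* once a successful block for it is queried, and then reveal that stage completely.

We simulate each real query as follows. Either its answer is already determined, or we make one query to the first unsolved stage. If that query solves the stage, we continue into the next stage. Otherwise its answer determines the real answer. So each real query, including the output, causes at most one stage query that does not solve a stage.

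Each stage is independent of the history before its first query. Conditionally on that history, it survives its first $q_0$ queries with probability at least $1/2$. So with probability at least $1/2$, at least $k/2$ stages survive that long. This event and overall success occur together with probability at least $1/4$. Together they force at least $kq_0/2-1$ real queries. ∎

**The term $AK/\log A$.** Let each stage be one secret token, so that $q_0=A/2$. Apply Lemma 5 with $k=\lfloor K/\log A\rfloor$, and pad with irrelevant tokens. This gives $\Omega(AK/\log A)$. If $H<200^3A^2K$, this term dominates the other up to a constant, and we are done.

**The cube-root term.** Assume $H\ge200^3A^2K$. Put
$$
k=\Big\lfloor\frac{K}{4\log H}\Big\rfloor,\qquad n=\Big\lfloor\frac H{2k}\Big\rfloor,\qquad Q=\Big(\frac{An}{\log n}\Big)^{1/3}.
$$
Then $Q\ge(AH/K)^{1/3}\ge200A$ and $Q\le n$. Use the construction of Section D.1 with
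$$
1/\delta=\lceil n/Q\rceil,\qquad\rho=\frac A{\delta n},\qquad\Delta(b)=\delta\,\mathbf 1[b>0].
$$
Here $Q/2\le\delta n\le Q$ and $\rho\le1$. The background is a walk on $\delta\mathbb Z$ that starts at $1$ and is absorbed at $0$.

At depth $n+\ell$, the number $V/\delta$ is an integer of size at most $6n^2$. Append $\lceil\log_2(6n^2)\rceil$ tokens whose parities encode an integer $x\ge0$. Give reward $1$ exactly when $x<V/\delta$.

This binary instance has length at most $2n$ and a deterministic success probability of at least $1/(12n^2)\ge H^{-4}$. A query to it can be answered with one query to $V$. A successful response must pass through a ramp or have $B>0$ at depth $n$.

Let $q_0=\lfloor Q/200\rfloor$, and run any algorithm against $B$ for $q_0$ queries. By Lemma 4, it meets a ramp with probability at most $14q_0/(\delta n)<1/4$.

For a fixed path, $B>0$ at depth $n$ requires $\delta\sum_h\sigma_h>-1$, whereas this sum has mean $-2$. Using Bernstein's inequality and $\delta\le\delta^2n/A$, the probability is at most
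$$
\exp\Big(-\frac1{4\delta^2n/A+4\delta/3}\Big)\le\exp\Big(-\frac A{6\delta^2n}\Big)\le n^{-Q/6}.
$$
The oracle $B$ has at most $2n+1$ possible answers. After fixing the algorithm's randomness, its decision tree contains at most $(2n+1)^{q_0}$ queries. So it reaches depth $n$ with $B>0$ with probability at most
$$
(2n+1)^{q_0}n^{-Q/6}\le1/4.
$$

The hypothesis of Lemma 5 therefore holds. The $k$ stages fit into $H$ positions and succeed jointly with probability at least $H^{-4k}\ge e^{-K}$. They require
$$
\Omega(kQ)=\Omega\big((AH)^{1/3}K^{2/3}/\log H\big)
$$
queries. This proves (b). ∎

## Appendix E: Proof of Proposition 1

**(a)** Normalize $V(\varnothing)=1$ and run Algorithm 1 with $\hat V$. In Exchange, add one extra atom of signed mass $-\sum_kd_k$. If the scan reaches it, compute that mass with at most $A$ queries. If the scan stops there, declare failure and output any response.

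Exchange now maps the deficit measure to at most the surplus measure. At prefix $s$, the failing mass is at most
$$
\pi(s)\,|\hat V(s)-\mathbb E_a\hat V(sa)|\le2\eta\pi^*(s).
$$
In Lemma 2, (1) becomes an inequality. That still proves (2), the intensity bounds, and the upper bound on the output measure.

Since $\hat V(\varnothing)\ge1-\eta\ge1/2$, failure has probability at most $4\eta H$. The non-failing output measure is at most $\frac{1+\eta}{1-\eta}\pi^*\le(1+4\eta)\pi^*$. This gives the error bound.

For the cost, each of the $O(H)$ masses $\tau_J$ increases by at most $2\eta$. In Lemma 1, the vector $d$ changes by at most $4\eta V(s)$ in $\ell_1$, and the scans at one height cost at most $3A$ queries. Summing as in Appendix B.3 gives the stated bound.

**(b)** Use (5) with $A=2$, $n=\lfloor H/2\rfloor$ and $\Delta(b)=\eta b/2$, but choose the leaks and labels differently. Split the initial depths into $k=\lceil4/\eta\rceil$ blocks of length $m=\lfloor n/k\rfloor$, and choose one uniform depth in each block. Every prefix at a chosen depth is a leak with both labels $-1$. All other labels are $0$.

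Then $V\le H^2$, and the target mass off the ramps is at most $(1-\eta/2)^k\le e^{-2}$.

On a ramp, let the oracle report $V(t)$. Elsewhere, let it report
$$
(1-\eta/2)^{\min\{k,\lfloor|t|/m\rfloor\}}.
$$
This has relative error at most $\eta$ and does not depend on the instance. A fixed query is on a ramp with probability at most $3/(2m)$. As in Appendix D.2, an accurate sampler must find a ramp with constant probability. It therefore needs $\Omega(m)=\Omega(\eta H)$ queries. ∎

## Appendix F: Technical Lemmas

We used the following standard results.

**Pinsker's inequality.** For probability measures $P$ and $Q$, $\mathrm{TV}(P,Q)\le\sqrt{D_{\rm KL}(P\|Q)/2}$.

**Doob's inequality.** A square-integrable, right-continuous martingale satisfies $\mathbb E\sup_{t\le T}M_t^2\le4\,\mathbb EM_T^2$.

**Bernstein's inequality.** Let $X_i$ be independent and centered, with $|X_i|\le b$ and $\sum_i\mathbb EX_i^2\le v$. Then for $t>0$,
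$$
\Pr\Big[\sum_iX_i\ge t\Big]\le\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).
$$
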